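\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defn}[theo]{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\A{\mathbb{A}}
\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\d{\,\mathrm{d}}
\def\F{\mathcal{F}}
\def\eps{\varepsilon}
\def\1{\mathbf{1}}
\newcommand{\noi}{\noindent}

\begin{document}

\title{Renormalization of a nonlinear long memory ARCH model\\ at the boundary $d=1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} We study the conditionally heteroscedastic model $r_t=\zeta_tQ(a+\sum_{j\ge1}b_jr_{t-j})$ with $b_j=\beta j^{d-1}$, $\beta>0$, as $d\uparrow1/2$ and at $d=1/2$. The $\zeta_t$ are standardized i.i.d. r.v.s with a finite moment of order above two. The function $Q>0$ is locally bounded, is bounded away from zero and has at most countably many discontinuities. No Lipschitz or contraction condition is imposed.

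If $B^2=\sum b_j^2$ is kept fixed and $B\limsup_{|x|\to\infty}Q(x)/|x|<1$, we find the limits of the finite-dimensional distributions, at arbitrary lags, of any stationary solution with finite variance. Passing to longer time scales transforms $Q^2$ by the equation $\partial_qv=\frac12v\,\partial_x^2v$, and the volatility becomes a cascade driven by a branching diffusion.

If instead $\beta$ is kept fixed and $Q(x)\sim\kappa_\pm|x|^\gamma$ at $\pm\infty$ with $0\le\gamma<1$, the rescaled volatility has a limit that depends only on $\gamma$ and $\kappa_\pm$. For such $Q$ and $d=1/2$, the partial sums of the process started from zero satisfy an invariance principle. Their variance is asymptotic to $F(0)\,n(\beta^2\log n)^{\gamma/(1-\gamma)}$, where $F$ is the profile of a self-similar solution of the above equation.
\end{quote}

\section{Introduction}

In an ARCH-type model the volatility $\sigma_t$ of a return $r_t$ is a function of the earlier returns. To combine long memory and leverage with a volatility that stays positive, Doukhan, Grublyt\.e and Surgailis \cite{dgs} proposed the equations
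\begin{equation}\label{model}
r_t=\zeta_t\sigma_t,\qquad \sigma_t=Q(a+X_t),\qquad X_t=\sum_{j=1}^\infty b_jr_{t-j}.
\end{equation}
Here $\{\zeta_t\}$ is a standardized i.i.d. sequence and $a\in\R$. Long memory corresponds to $b_j\sim\beta j^{d-1}$ with $0<d<1/2$. Natural choices of $Q$ are
\begin{align}
Q(x)&=(c^2+x^2)^{1/2} &&\text{(quadratic model)},\label{quad}\\
Q(x)&=\kappa_-\1(x<0)+\kappa_+\1(x\ge0) &&\text{(threshold model)},\label{thr}\\
Q(x)&=(c^2+x^2)^{\gamma/2},\quad 0<\gamma<1 &&\text{(power model)}.\nonumber
\end{align}

The case $Q(x)=x$ is the LARCH model, which can be analysed through its Volterra series \cite{grs}, \cite{bh}, \cite{glrs}. For \eqref{quad}, long memory and leverage were derived in \cite{dgs} from linear equations for $r_t^2$ and for mixed moments; see also \cite{gs}. For other $Q$, the paper \cite{dgs} obtains a stationary solution under a contraction condition and proves long memory of $X_t$. It points out that the volatility itself is much harder to treat. Indeed, even the variance is not explicit, since the relation $\E X_t^2=\E Q^2(a+X_t)\sum b_j^2$ does not close.

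The present paper solves the model asymptotically, for a large class of $Q$, at the upper end $d=1/2$ of the long memory range. Empirical estimates of the memory of volatility lie towards this end, at about $0.4$ in \cite{abdl}. For $d$ near $1/2$, the mass of $\sum b_j^2$ is spread over many time scales. We show that the realized variance over a window of length $k$ is then close to a deterministic function of the low-frequency part of $a+X_t$:
\begin{equation}\label{heur}
\frac1k\sum_{i=0}^{k-1}r_{t+i}^2\ \approx\ v\Big(\sum_{j\le k}b_j^2,\ a+\sum_{j>k}b_jr_{t-j}\Big).
\end{equation}
The {\it renormalized squared volatility} $v$ solves
\begin{equation}\label{pde}
\partial_qv(q,x)=\tfrac12\,v(q,x)\,\partial_x^2v(q,x)
\end{equation}
with $v(0,\cdot)=Q^2$. As the window shrinks, the realized variance evolves as a martingale driven by a one-dimensional diffusion. Thus the feedback in \eqref{model} produces a volatility cascade of the kind suggested for financial data in \cite{gha}.

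The results are arranged as follows. We assume throughout that $Q$ is bounded away from zero and has at most countably many discontinuities, and that $\E|\zeta_0|^p<\infty$ for some $p>2$. Section 2 discusses stationary solutions under a growth condition on $Q$, and Section 3 discusses equation \eqref{pde}. Section 4 treats the limit $d\uparrow1/2$ with $\sum b_j^2$ fixed, under the same growth condition. It gives \eqref{heur} and the joint distributions of returns (Theorem \ref{main}). Under a further moment condition it also gives the covariances of squares and the cumulated leverage (Corollary \ref{covlev}).

Section 5 keeps $\beta$ fixed and assumes $Q(x)\sim\kappa_\pm|x|^\gamma$, $0\le\gamma<1$. Theorem \ref{crit} shows that the rescaled limit of $X_t$ then depends only on $\gamma$ and $\kappa_\pm$. Its second part concerns a single model with $d=1/2$, in which no parameter is tuned. Section 6 contains the proofs. We prove no limit theorem for a fixed $d<1/2$.

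The closest earlier results concern other models. The Volterra series of the LARCH model has the form of the partition function of a disordered pinning model. The marginal case of that model has a log-normal limit, by Caravenna, Sun and Zygouras \cite{csz}. Equation \eqref{pde} and the associated branching diffusion were found by Dunlap and Gu \cite{dg} for the two-dimensional nonlinear stochastic heat equation, and were studied further by Dunlap and Graham \cite{dgr1}, \cite{dgr2}. A related renormalization of diffusion coefficients occurs for hierarchically interacting diffusions \cite{bcgh}. So the form of the limit in Theorem \ref{main} is due to \cite{dg}.

The limit theorems of \cite{dg} and \cite{dgr1} assume a Lipschitz nonlinearity and a noise whose strength tends to zero. Two arguments let us dispense with these assumptions for \eqref{model}. The first is a one-sided comparison between the time series and smooth solutions of \eqref{pde} (Lemma \ref{comp}). It never compares two solutions of \eqref{model}, so it needs no continuity of $Q$ and no uniqueness. Comparison principles have been used in a similar spirit for weak solutions of forward-backward equations \cite{mzz}. The second argument is an iteration over scales (Lemma \ref{trap}). It shows that, for fixed $\beta$, the process is not trapped where the volatility is small, and this selects the positive solution of \eqref{pde} when the rescaled initial value vanishes at the origin.

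\smallskip

{\it Notation.} We write $\|\xi\|_p=(\E|\xi|^p)^{1/p}$ and $x^\pm=\max(\pm x,0)$. The symbol $\Rightarrow$ denotes convergence in distribution, and $C$ a constant that may change from line to line. Also
$$
B^2:=\sum_{j=1}^\infty b_j^2,\qquad q_k:=\sum_{j\le k}b_j^2,\qquad \bar q_k:=\sum_{j>k}b_j^2,\qquad Z_{t,k}:=a+\sum_{j>k}b_jr_{t-j}.
$$

\section{Stationary solution}

The following assumptions hold throughout.

\smallskip
\noi (A1) The $\zeta_t$ are i.i.d., $\E\zeta_0=0$, $\E\zeta_0^2=1$, and $\E|\zeta_0|^p<\infty$ for some $p>2$.

\smallskip
\noi (A2) $Q$ is positive, has at most countably many discontinuities, and for some $c,c_1,c_2>0$
$$
c^2\ \le\ Q^2(x)\ \le\ \bar f(x):=c_1^2+c_2^2x^2,\qquad x\in\R.
$$

\noi Any $c_2>\limsup_{|x|\to\infty}Q(x)/|x|$ can be used here, with a suitable $c_1$.

\begin{defn}
A stationary solution of \eqref{model} is a stationary sequence $\{(r_t,\zeta_t),t\in\Z\}$ with $\E r_0^2<\infty$ such that $\zeta_t$ is independent of $\F_{t-1}:=\sigma(r_s,\zeta_s,\,s<t)$, the series $X_t$ converges in $L^2$, and \eqref{model} holds.
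\end{defn}

Unlike \cite{dgs}, we do not require $r_t$ to be a function of $\zeta_s$, $s\le t$. The stationary $L^2$-solutions constructed there are a special case.

\begin{prop}\label{exist}
Let $b_1\ne0$ and $c_2B<1$.

\noi (i) If $Q$ is continuous, or if $\zeta_0$ has no atoms, then a stationary solution exists.

\noi (ii) If $K_p:=(p-1)\|\zeta_0\|_p^2\,c_2^2B^2<1$, then every stationary solution satisfies
$$
\|\sigma_0\|_p^2\le\bar f(a)/(1-K_p).
$$
\end{prop}

Since $c_2B<1$, the condition $K_p<1$ holds for all $p>2$ close enough to $2$. We do not claim that the stationary solution is unique. The theorems below hold for every choice of it.

\begin{rem}{\rm
The condition $c_2B<1$ cannot be weakened in general. For \eqref{quad} it is necessary for a finite variance; see \cite[Theorem 4(ii)]{dgs}. If $Q(x)=o(|x|)$, it puts no restriction on $B$.}
\end{rem}

\section{Renormalized volatility}

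For positive $v$, equation \eqref{pde} reads $\partial_q\log v=\frac12\partial_x^2v$. This suggests how to impose a discontinuous or degenerate initial value.

\begin{defn}\label{defsol}
Let $f\ge0$ be such that $\log f$ is locally integrable. A solution of \eqref{pde} on $(0,T]$ with initial value $f$ is a positive function $v\in C^{1,2}((0,T]\times\R)$ that satisfies \eqref{pde} and $v(q,x)\le C(1+x^2)$, and for which $\log v(q,\cdot)\to\log f$ in $L^1_{\rm loc}(\R)$ as $q\downarrow0$.
\end{defn}

\begin{prop}\label{flow}
(i) Let $c_2B<1$. There is a unique solution $v$ of \eqref{pde} on $(0,B^2]$ with initial value $Q^2$. It is smooth, and
$$
c^2\le v(q,x)\le\bar f(x)/(1-c_2^2q).
$$
If $Q$ is continuous at $x$, then $v(q,x')\to Q^2(x)$ as $(q,x')\to(0,x)$.

\smallskip
\noi (ii) Let $0\le\gamma<1$, $\kappa_\pm>0$ and $\alpha:=1/(2-2\gamma)$. There is a unique positive $F\in C^2(\R)$ with
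\begin{equation}\label{ode}
(1-\gamma)FF''=2\gamma F-yF',\qquad F(y)\sim\kappa_\pm^2|y|^{2\gamma}\quad(y\to\pm\infty).
\end{equation}
The function
\begin{equation}\label{self}
v(q,x)=q^{2\gamma\alpha}F(xq^{-\alpha})
\end{equation}
is the unique solution of \eqref{pde} with initial value $f(x)=\kappa_\pm^2|x|^{2\gamma}$, $\pm x>0$.
\end{prop}

Let $v$ be either of these solutions and let $W$ be a standard Brownian motion. The equation
\begin{equation}\label{sde}
\mathrm d\Xi(s)=\sqrt{v(B^2-s,\Xi(s))}\d W(s),\qquad\Xi(0)=a,
\end{equation}
has a smooth coefficient of linear growth for $s<B^2$. Hence it has a unique strong solution, which extends continuously to $[0,B^2]$, and $\sup_s|\Xi(s)|$ has all moments. By It\^o's formula and \eqref{pde},
$$
V(s):=v(B^2-s,\Xi(s)),\qquad0\le s<B^2,
$$
is a martingale. Small values of $s$ will correspond to long time scales.

Given $s_2,\dots,s_m\in[0,B^2]$, define the {\it branching diffusion} $(\Xi_1,\dots,\Xi_m)$ recursively. The process $\Xi_1$ solves \eqref{sde}. The process $\Xi_i$ equals $\Xi_{i-1}$ on $[0,s_i]$, and on $[s_i,B^2]$ it follows the same equation, driven by a new independent Brownian motion.

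\begin{ex}[Quadratic model]{\rm
For \eqref{quad} with $c>0$ and $B<1$, we have $v(q,x)=(c^2+x^2)/(1-q)$. In law, $\Xi$ is a deterministic time change of the solution of $\mathrm dD=D\d W+c\d W'$, where $W'$ is an independent Brownian motion. Solving this linear equation and reversing time gives
$$
\Xi(B^2)\ \stackrel{\rm law}{=}\ a\,{\rm e}^{W(\tau)-\tau/2}+cN\Big(\int_0^\tau{\rm e}^{2W(u)-u}\d u\Big)^{1/2},\qquad\tau=\log\frac1{1-B^2},
$$
with $N$ standard normal and independent of $W$. As $B\uparrow1$ this law tends to the Cauchy law with scale $c$. For the heat equation, this Cauchy limit was observed in \cite{dm}.}
\end{ex}

\begin{ex}[Threshold model]{\rm
For \eqref{thr} with $\kappa_\pm>0$, every $B$ is allowed. Here $v(q,x)=F(x/\sqrt q)$, where $FF''=-yF'$ and $F(\pm\infty)=\kappa_\pm^2$.}
\end{ex}

\section{Volatility cascade}

In this section $Q$, $a$, $B>0$ and the law of $\zeta_0$ are fixed. We consider a sequence of models \eqref{model} whose coefficients satisfy
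\begin{equation}\label{B}
b_1\ge b_2\ge\dots\ge0,\qquad\sum_{j=1}^\infty b_j^2=B^2,\qquad\eps:=\sup_{j\ge1}jb_j^2\to0.
\end{equation}
The index of the sequence is suppressed. Times and lags may depend on it, and all limits are taken along it. Nonpositive coefficients are covered by passing to $Q(-x)$, $-a$ and $-b_j$.

The main example is $b_j=\beta j^{d-1}$ with $d\uparrow1/2$, where $\beta$ is chosen so that $\sum b_j^2=B^2$. Then $\eps\le B^2(1-2d)$ and
$$
\bar q_k=B^2k^{2d-1}+o(1)\qquad\text{uniformly in }k\ge1.
$$
The normalized coefficients of the fractional filter $(1-L)^{-d}-1$ also satisfy \eqref{B}.

\begin{theo}\label{main}
Assume (A1), (A2), $c_2B<1$ and \eqref{B}. For each model let $\{r_t\}$ be any stationary solution, and let $v$ be as in Proposition \ref{flow}(i).

\smallskip
\noi (i) Let $t_1<\dots<t_m$ satisfy $\bar q_{t_i-t_{i-1}}\to s_i\in[0,B^2]$ for $2\le i\le m$. Then
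$$
\big(a+X_{t_i},\ r_{t_i}\big)_{i\le m}\ \Rightarrow\ \big(\Xi_i(B^2),\ \zeta_iQ(\Xi_i(B^2))\big)_{i\le m},
$$
where on the right $\zeta_1,\dots,\zeta_m$ are independent of the branching diffusion.

\smallskip
\noi (ii) Let $\bar q_k\to s\in[0,B^2)$. Then
$$
\E\Big|\frac1k\sum_{t=1}^kr_t^2-v(B^2-s,Z_{1,k})\Big|\to0\qquad\text{and}\qquad\frac1k\sum_{t=1}^kr_t^2\ \Rightarrow\ V(s).
$$
The second convergence holds jointly for any finite number of such windows $k$. In particular, $\E r_0^2\to v(B^2,a)$. Moreover,
$$
k^{-1/2}\sum_{t=1}^{[k\tau]}r_t\ \Rightarrow\ \sqrt{V(s)}\,W'(\tau)\qquad\text{in }D[0,1],
$$
where $W'$ is a standard Brownian motion independent of $V$.
\end{theo}

Every sequence of lags has a subsequence along which $\bar q$ converges, so part (i) describes all limits of the finite-dimensional distributions. The next statement concerns long memory and the leverage function $h_j:={\rm Cov}(\sigma_j^2,r_0)$.

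\begin{cor}\label{covlev}
In addition to the assumptions of Theorem \ref{main}, let $K_p<1$ for some $p>4$. If $\bar q_t\to s\in(0,B^2)$, then
$$
{\rm Cov}(r_0^2,r_t^2)\to{\rm Var}\,V(s),\qquad\sum_{j>t}b_jh_j\to{\rm Cov}(\Xi(s),V(s)).
$$
If $Q$ is nonincreasing and not constant, the first limit is positive and the second is negative.
\end{cor}

When $Q(x)=o(|x|)$, the additional assumption only asks for $\E|\zeta_0|^p<\infty$. This covers the threshold model with $\kappa_->\kappa_+$, whatever the size of $B$.

\section{Universality}

We now keep the amplitude $\beta>0$ fixed, so that $\sum b_j^2$ diverges at $d=1/2$. Assume that
\begin{equation}\label{power}
Q(x)\sim\kappa_\pm|x|^\gamma\quad(x\to\pm\infty),\qquad0\le\gamma<1,\quad\kappa_\pm>0.
\end{equation}
Let $\alpha$, $f$, $F$ and $v$ be as in Proposition \ref{flow}(ii). In this section $\Xi$, $V$ and the branching diffusion are built from this $v$, with $B=1$ and $\Xi(0)=0$. Their laws depend only on $\gamma$ and $\kappa_\pm$.

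\begin{theo}\label{crit}
Assume (A1), (A2) and \eqref{power}, and fix $a\in\R$ and $\beta>0$.

\smallskip
\noi (i) Let $b_j=\beta j^{d-1}$, let $\{r_t\}$ be any stationary solution, and put $\Lambda:=\sum b_j^2$. As $d\uparrow1/2$, the conclusions of Theorem \ref{main} hold for $\Lambda^{-\alpha}(a+X_t)$, $\Lambda^{-\gamma\alpha}r_t$ and $\Lambda^{-1/2}b_j$, with $(B,a,Q)$ replaced by $(1,0,\sqrt f)$ in the limits. In particular,
$$
\Lambda^{-\alpha}X_0\Rightarrow\Xi(1),\qquad\E r_0^2\sim F(0)\Big(\frac{\beta^2}{1-2d}\Big)^{\gamma/(1-\gamma)}.
$$

\noi (ii) Let $b_j\sim\beta j^{-1/2}$. Put $r_t=0$ for $t\le0$, and define $r_t$ for $t\ge1$ by \eqref{model}. Then, as $n\to\infty$,
$$
\frac{X_n}{(\beta^2\log n)^{\alpha}}\Rightarrow\Xi(1),\qquad
\frac{\sum_{t=1}^nr_t^2}{n(\beta^2\log n)^{\gamma/(1-\gamma)}}\to F(0)\quad\text{in }L^1,
$$
and
$$
\frac{\sum_{t=1}^{[n\tau]}r_t}{\sqrt{n(\beta^2\log n)^{\gamma/(1-\gamma)}}}\ \Rightarrow\ \sqrt{F(0)}\,W(\tau)\qquad\text{in }D[0,1].
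$$
More generally, let $1\le t_1<\dots<t_m\le n$ satisfy $\log t_1/\log n\to1$ and $\log(t_i-t_{i-1})/\log n\to1-s_i$. Then
$$
(\beta^2\log n)^{-\alpha}(X_{t_i})_{i\le m}\Rightarrow(\Xi_i(1))_{i\le m}.
$$
\end{theo}

\begin{rem}{\rm
The law of $\Xi(1)$ is in general not Gaussian. Let $\gamma>0$ and $\kappa_+=\kappa_-$. Then $F$ is even, and by \eqref{ode} each of its critical points is a strict minimum, so $F$ increases strictly with $|y|$. Hence
$$
\E\,\Xi(1)^4=6\int_0^1\E[\Xi(s)^2V(s)]\d s\ >\ 6\int_0^1sF(0)^2\d s=3\big(\E\,\Xi(1)^2\big)^2.
$$
If $\gamma=0$ and $\kappa_+\ne\kappa_-$, then $F'$ has no zeros, and $\E\,\Xi(1)^3=3\int_0^1\E[\Xi(s)V(s)]\d s\ne0$.}
\end{rem}

\section{Proofs}

We use three inequalities for martingale differences $\xi_i$, due respectively to Rio \cite{rio}, von Bahr and Esseen \cite{vbe} and Burkholder \cite{bur}:
\begin{align}
\Big\|x+\sum\xi_i\Big\|_p^2&\le x^2+(p-1)\sum\|\xi_i\|_p^2, &&p\ge2,\ x\in\R,\label{rio}\\
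\E\Big|\sum\xi_i\Big|^{p/2}&\le2\sum\E|\xi_i|^{p/2}, &&2\le p\le4,\label{vbe}\\
\lambda\,\P\Big(\sum\xi_i^2\ge\lambda^2\Big)&\le3\,\E\Big|\sum\xi_i\Big|, &&\lambda>0.\label{weak}
\end{align}
They also hold conditionally on the initial $\sigma$-field.

\subsection{Proof of Proposition \ref{exist}}

(i) Put $r_t=0$ for $t\le0$, define $r_t$ for $t\ge1$ by \eqref{model}, and let $Y_t:=a+X_t$. By induction, $\E r_t^2\le\bar f(a)/(1-c_2^2B^2)$. Shift the sequence $\{(r_t,\zeta_t,Y_t)\}$ by an independent time uniform on $\{1,\dots,N\}$. The resulting laws are tight, and any limit point as $N\to\infty$ is stationary.

In the limit, $\zeta_t$ is still independent of $\F_{t-1}$. Fatou's lemma gives $\E r_t^2<\infty$ and $\E(Y_t-a-\sum_{j\le k}b_jr_{t-j})^2\le C\bar q_k$, so that $Y_t=a+X_t$. The relation $r_t=\zeta_tQ(Y_t)$ passes to the limit if $Q$ is continuous, or if the limit law of $Y_t$ has no atoms. The latter holds when $\zeta_0$ has no atoms, because before the limit
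$$
\P(|Y_t-x|<\eta)\le\sup_y\P\big(|\zeta_0-y|<\eta/(c|b_1|)\big),\qquad t\ge2.
$$

(ii) For $t>-N$ put $g_t:=\E[Y_t|\F_{-N}]$ and $y_t:=\E[\sigma_t^p|\F_{-N}]^{2/p}$. By (A2) and \eqref{rio},
\begin{equation}\label{rec}
y_t\le\bar f(g_t)+K_pB^{-2}\sum_{-N<s<t}b_{t-s}^2y_s.
\end{equation}
Iteration gives $y_0\le\sum_{i<N}\varphi_i\bar f(g_{-i})$, where $\sum\varphi_iz^i=(1-K_pB^{-2}\sum b_j^2z^j)^{-1}$. We have $\E g_t^2\le\E Y_0^2$, and $g_t\to a$ in $L^2$ as $N\to\infty$. So this bound on $y_0$ tends in $L^1$ to the constant $\bar f(a)/(1-K_p)$. For every $M$ it follows that
$$
\E\min(\sigma_0^p,M)\le\limsup_N\E\min(y_0^{p/2},M)\le\big(\bar f(a)/(1-K_p)\big)^{p/2}.
$$
Let $M\to\infty$. \hfill$\Box$

\subsection{A comparison principle for realized variances}\label{seccomp}

Here and in Section \ref{seclim}, equation \eqref{model} is not assumed. We consider a sequence of the following objects:
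\begin{itemize}
\item martingale differences $\{r_t,\F_t,t\in\Z\}$ with $\|r_t\|_p\le C$, for a fixed $p\in(2,4]$;
\item coefficients $b_j$ satisfying \eqref{B}, and numbers $a$ converging to a finite limit;
\item intervals $\T\subset\Z$.
\end{itemize}
Put
$$
R_{u,k}:=\frac1k\sum_{t=u}^{u+k-1}r_t^2,\qquad U_{u,k}:=\E[R_{u,k}|\F_{u-1}].
$$
Suprema over $u$ are taken over the blocks $\{u,\dots,u+k-1\}$ contained in $\T$.

By \eqref{rio}, the $Z_{t,k}$ are bounded in $L^p$. For $1\le\ell\le k$,
\begin{equation}\label{flat1}
\|Z_{t,k}-Z_{t,\ell}\|_p^2\le C(q_k-q_\ell),\qquad q_k-q_\ell\le\eps\log(k/\ell),
\end{equation}
and the first bound also holds for $\ell=0$. Next, $Z_{t+i,k+i}-Z_{t,k}=\sum_{j>k}(b_{j+i}-b_j)r_{t-j}$, and by monotonicity
$$
\sum_{j>k}(b_j-b_{j+i})^2\le\sum_{j>k}(b_j^2-b_{j+i}^2)=q_{k+i}-q_k.
$$
Therefore
\begin{equation}\label{flat2}
\|Z_{t+i,k}-Z_{t,k}\|_p^2\le C\eps\log(1+i/k),\qquad i\ge0,\ k\ge1.
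\end{equation}
We often use the following consequence of uniform integrability. If $\xi,\xi'$ are bounded in $L^p$, $\xi-\xi'\to0$ in probability, and $g$ is continuous with $|g(x)|\le C(1+x^2)$, then $\E|g(\xi)-g(\xi')|\to0$.

The first lemma describes the passage from a block to a uniformly chosen sub-block.

\begin{lem}\label{step}
Let $1\le\ell\le k/2$ and $J:=\{u,\dots,u+k-\ell\}$. For r.v.s $\xi_t$, $t\in J$, put
$$
\A\xi_t:=\frac1{|J|}\sum_{t\in J}\E[\xi_t|\F_{u-1}],\qquad\text{and let}\qquad\Delta_t:=\sum_{\ell<j\le t-u}b_jr_{t-j}.
$$
Then $\A\Delta_t=0$, $\|\Delta_t\|_p^2\le C(q_k-q_\ell)$, and
\begin{align}
\E\,\A(Z_{t,\ell}-Z_{u,k}-\Delta_t)^2&\le C\eps,\label{s1}\\
\|\A\Delta_t^2-(q_k-q_\ell)U_{u,k}\|_1&\le C\eps,\label{s2}\\
\|\A U_{t,\ell}-U_{u,k}\|_1&\le C\ell/k.\label{s3}
\end{align}
\end{lem}

\noi{\it Proof.} The sum $\Delta_t$ involves only $r_s$ with $s\ge u$, and only lags $j\le k$. This gives the first two claims. Further,
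$$
Z_{t,\ell}-Z_{u,k}-\Delta_t=(Z_{t,k}-Z_{u,k})+\sum_{\max(\ell,t-u)<j\le k}b_jr_{t-j}.
$$
The first term is handled by \eqref{flat2}. A given $j$ occurs in the last sum for at most $j$ values of $t$, and $|J|\ge k/2$. So the averaged mean square of this sum is at most $Ck^{-1}\sum_{j\le k}jb_j^2\le C\eps$. This proves \eqref{s1}.

By orthogonality,
$$
\A\Delta_t^2=\sum_{\ell<j\le k}b_j^2\ \frac1{|J|}\sum_{s=u}^{u+k-\ell-j}\E[r_s^2|\F_{u-1}].
$$
The factor multiplying $b_j^2$ differs from $U_{u,k}$ by at most $C(j+\ell)/k\le Cj/k$ in $L^1$. Summing over $j$ gives \eqref{s2}. In the same way, $\|\A r_{t+i}^2-U_{u,k}\|_1\le C\ell/k$ for $0\le i<\ell$. Since $\A U_{t,\ell}=\ell^{-1}\sum_{i<\ell}\A r_{t+i}^2$, this gives \eqref{s3}. \hfill$\Box$

\medskip

Call a solution of \eqref{pde} {\it regular} on $[0,T]$ if it belongs to $C^{1,2}([0,T]\times\R)$ and, for some $K$, satisfies $0<v\le K(1+x^2)$ and $|\partial_x^2v|\le K$.

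\begin{lem}\label{comp}
Let $k'\ge1$, $q_{k'}\to q'$ and $q_{k''}\to q''>q'$. Let $v$ be regular on $[0,q''-q']$. Then, for either choice of sign,
$$
\sup_u\E\big(U_{u,k'}-v(0,Z_{u,k'})\big)^\pm\to0\quad\text{implies}\quad\sup_u\E\big(U_{u,k''}-v(q''-q',Z_{u,k''})\big)^\pm\to0.
$$
\end{lem}

\noi{\it Proof.} Fix $N$ so large that $h:=(q''-q')/N<1/K$. Since $\max_jb_j^2\to0$, we can choose $k'=k_0<k_1<\dots<k_N=k''$ with $q_{k_i}\to q'+ih$. By \eqref{flat1}, $k_{i-1}/k_i\to0$. Put
$$
e_i:=\limsup\ \sup_u\E\big(U_{u,k_i}-v(ih,Z_{u,k_i})\big)^\pm,
$$
so that $e_0=0$.

Apply Lemma \ref{step} with $\ell=k_{i-1}$ and $k=k_i$. Write $z:=Z_{u,k}$, which is $\F_{u-1}$-measurable. Define the remainder $\mathcal R_t$ by
$$
v(ih-h,z+\Delta_t)=v-h\,\partial_qv+\Delta_t\,\partial_xv+\tfrac12\Delta_t^2\,\partial_x^2v+\mathcal R_t,
$$
where $v$ and its derivatives on the right are evaluated at $(ih,z)$. Regularity and \eqref{pde} give $|\mathcal R_t|\le C(\Delta_t^2+h(1+z^2))$.

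On the event $\{|z|\le M,\ |\Delta_t|\le h^{1/4}\}$, continuity of the derivatives gives $|\mathcal R_t|\le\omega_M(h)(\Delta_t^2+h)$, where $\omega_M(h)\to0$ as $h\to0$. The complementary event has probability at most $C(M^{-2}+h^{1/2})$. Eventually $\|\Delta_t\|_p^2\le Ch$, so H\"older's inequality yields
$$
\E|\mathcal R_t|\le Ch\inf_M\big\{\omega_M(h)+(M^{-2}+h^{1/2})^{1-2/p}\big\}=:h\,\omega(h).
$$
Here $\omega$ does not depend on $i$, $u$ or $t$, and $\omega(h)\to0$ as $h\to0$.

We have $|\partial_xv|\le C(1+|x|)$. So by \eqref{s1}, we may replace $z+\Delta_t$ by $Z_{t,\ell}$ under $\A$, with an error $o(1)$ in $L^1$. Now use $\A\Delta_t=0$, \eqref{s2}, \eqref{s3} and $\partial_qv=\frac12v\,\partial_x^2v$. We obtain
\begin{equation}\label{key}
\A\big[U_{t,\ell}-v(ih-h,Z_{t,\ell})\big]=\Big(1-\frac h2\,\partial_x^2v(ih,z)\Big)\big(U_{u,k}-v(ih,z)\big)+\mathcal E,
\end{equation}
where $\|\mathcal E\|_1\le h\omega(h)+o(1)$ uniformly in $u$.

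The first factor on the right of \eqref{key} is at least $1-Kh/2>0$. Take positive (or negative) parts and use Jensen's inequality. This gives
$$
(1-Kh/2)\,e_i\le e_{i-1}+h\omega(h).
$$
Hence $e_N\le(1-Kh/2)^{-N}Nh\,\omega(h)\le C\omega(h)$. The quantity $e_N$ does not depend on $N$, so it is zero. \hfill$\Box$

\subsection{The renormalization equation}

The weighted $L^1$ estimate and the scaling argument below are standard for equations of porous medium type; the scaling argument is from \cite{bc}. Put $\rho(x):=(1+x^2)^{-1}$.

\begin{lem}\label{stab}
Let $v,\tilde v$ be solutions on $(0,T]$ with initial values $f,\tilde f$, and let $v\le K(1+x^2)$. Then
$$
\int\Big(\log\frac{v(q,x)}{\tilde v(q,x)}\Big)^+\rho(x)\d x\ \le\ {\rm e}^{3Kq}\int\Big(\log\frac{f(x)}{\tilde f(x)}\Big)^+\rho(x)\d x.
$$
In particular, solutions are unique, and $f\le\tilde f$ implies $v\le\tilde v$. Moreover, $qv(q,x)$ is nondecreasing in $q$, and $\partial_x^2v\ge-2/q$.
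\end{lem}

\noi{\it Proof.} The functions $w:=\log(v/\tilde v)$ and $z:=v-\tilde v$ have the same sign, and $\partial_qw=\frac12\partial_x^2z$. Kato's inequality $\1(z>0)\partial_x^2z\le\partial_x^2z^+$ gives $\partial_qw^+\le\frac12\partial_x^2z^+$ in the sense of distributions. Also $z^+\le v\min(w^+,1)$.

Let $\rho_R(x):=\rho(x)\chi(x/R)$, where $\chi$ is smooth and $\1_{[-1,1]}\le\chi\le\1_{[-2,2]}$. Then
$$
|\rho_R''|\le6\rho\rho_R+CR^{-4}\1(R\le|x|\le2R).
$$
So $G(q):=\int w^+\rho_R\d x$ satisfies $G'\le3KG+C/R$ a.e. Integrate this from $q'$ to $q$, let $q'\downarrow0$, and then let $R\to\infty$. This proves the inequality.

For $\lambda>1$, the function $\lambda v(\lambda q,x)$ is a solution with initial value $\lambda f\ge f$, so it dominates $v$. Thus $\partial_q(qv)\ge0$, which by \eqref{pde} means $\partial_x^2v\ge-2/q$. \hfill$\Box$

\medskip

We need two classical facts about uniformly parabolic equations.

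\smallskip
\noi (P1) Let $\chi$, $\psi$, $w_0$ be smooth and bounded together with all their derivatives, let $\inf\chi>0$, and let $\lambda\in\R$. Then the problem
$$
\partial_qw=\chi(w)\big(\partial_y^2w+\psi(y)\partial_yw+\lambda w\big),\qquad w(0,\cdot)=w_0,
$$
has a solution on $[0,T]\times\R$ that is bounded and continuous together with $\partial_yw$, $\partial_y^2w$ and $\partial_qw$ \cite[Ch.~V, Theorem 8.1]{lsu}.

\smallskip
\noi (P2) Classical solutions of \eqref{pde} that lie locally between two positive constants are smooth. On compact subsets of $(0,T]\times\R$ their derivatives are bounded in terms of these constants. This follows from the H\"older estimate of \cite{ks} and the Schauder estimates \cite[Ch.~IV]{lsu}.

\smallskip
Let $c_2B<1$. Call a smooth positive function $g\le\bar f$ {\it admissible} if, outside a compact set, it is either constant or equal to $\bar f$.

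\begin{lem}\label{approx}
(i) Each admissible $g$ is the initial value of a regular solution $S_qg(x)$ on $[0,B^2]$, and $\inf g\le S_qg\le\bar f/(1-c_2^2q)$.

\smallskip
\noi Now let $g_m$ be admissible, with $\log g_m\to\log f$ in $L^1(\rho\d x)$.

\smallskip
\noi (ii) If $\inf_m\inf_{q\ge\delta}\inf_xS_qg_m(x)>0$ for each $\delta>0$, then there is a smooth solution with initial value $f$.

\noi (iii) If $v$ is a solution with initial value $f$, then $S_qg_m(x)\to v(q,x)$ locally uniformly on $(0,B^2]\times\R$.
\end{lem}

\noi{\it Proof.} (i) If $g$ is constant outside a compact set, apply (P1) with $\psi=0$, $\lambda=0$ and $\chi(w)=w/2$ on the range of $g$. By the maximum principle the solution stays in this range, so it solves \eqref{pde}.

In the other case put $x=(c_1/c_2)\sinh y$ and $v=c_2^{-2}\bar f(x)\,w(q,y)$. Then
$$
\partial_x^2v=\partial_y^2w+3\tanh(y)\,\partial_yw+2w,
$$
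and \eqref{pde} becomes $\partial_qw=\frac12w(\partial_y^2w+3\tanh(y)\partial_yw+2w)$. The initial value $w_0$ lies in $(0,c_2^2]$ and equals $c_2^2$ outside a compact set. Apply (P1) with $\chi(w)=w/2$ on $[\inf w_0,\,c_2^2/(1-c_2^2B^2)]$. Comparison with spatially constant solutions gives $\inf w_0\le w\le c_2^2/(1-c_2^2q)$. So $v$ is a regular solution.

In both cases the stated bounds follow from Lemma \ref{stab}, since positive constants and $\bar f/(1-c_2^2q)$ solve \eqref{pde}.

(ii) By Lemma \ref{stab}, the maps $q\mapsto\log S_qg_m$ form a Cauchy sequence in $C([0,B^2];L^1(\rho\d x))$. The limit has value $\log f$ at $q=0$. By (P2) it is the logarithm of a smooth solution for $q>0$.

(iii) By Lemma \ref{stab} and the upper bound in (i), $S_qg_m\to v(q,\cdot)$ in $L^1_{\rm loc}$, uniformly in $q$. The functions $S_qg_m(x)+x^2/q$ are convex in $x$. For $q\ge\delta$ they are locally uniformly bounded, and hence locally equi-Lipschitz in $x$. So the convergence is locally uniform. \hfill$\Box$

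\medskip

\noi{\it Proof of Proposition \ref{flow}(i).} Take the infimum and the supremum of $Q^2$ over $(x-2/m,x+2/m)$ and mollify them at scale $1/m$. Join them smoothly to $c^2$ and to $\bar f$, respectively, on $m\le|x|\le m+1$. After enlarging $c_1$ once, this gives admissible functions with
\begin{equation}\label{gpm}
c^2\le g_m^-\le Q^2\le g_m^+\le\bar f,\qquad g_m^\pm\to Q^2\ \text{ at each continuity point of }Q.
\end{equation}
By dominated convergence, $\log g_m^\pm\to\log Q^2$ in $L^1(\rho\d x)$. Lemma \ref{approx}(ii) gives existence. Lemma \ref{stab} gives uniqueness, the stated bounds, and $S_qg_m^-\le v\le S_qg_m^+$. The last inequalities and \eqref{gpm} give the continuity at $q=0$. \hfill$\Box$

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{covlev}}\label{seclim}

In the setting of Section \ref{seccomp}, let $\mathcal Z_t\in C[0,B^2]$ interpolate linearly between the points $(\bar q_k,Z_{t,k})$, $k\ge0$, with $\mathcal Z_t(0)=a$. It is continuous at $0$ by reverse martingale convergence.

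\begin{lem}\label{limit}
Let $v$ be one of the solutions in Proposition \ref{flow}. Suppose that
\begin{equation}\label{LE}
\sup_u\E|U_{u,k}-v(q,Z_{u,k})|\to0\qquad\text{whenever }q_k\to q\in(0,B^2].
\end{equation}

\noi (i) Relation \eqref{LE} also holds with $R_{u,k}$ in place of $U_{u,k}$.

\smallskip
\noi (ii) Let $t_1<\dots<t_m$ lie in $\T$, with $\bar q_{t_i-t_{i-1}}\to s_i$. If $\T$ is bounded below, assume also that $\bar q_{t_1-\min\T}\to0$. Then $(\mathcal Z_{t_i})_{i\le m}\Rightarrow(\Xi_i)_{i\le m}$, where the diffusion starts from $\lim a$.

Suppose further that each $\zeta_t$ is $\F_t$-measurable and independent of $\F_{t-1}$. Then the convergence holds jointly with that of $(\zeta_{t_i})_{i\le m}$, and the two limits are independent.

\smallskip
\noi (iii) Let $\{1,\dots,k\}\subset\T$, $q_k\to q>0$ and $Z_{1,k}\Rightarrow Z$. Then $k^{-1/2}\sum_{t=1}^{[k\tau]}r_t\Rightarrow\sqrt{v(q,Z)}\,W'(\tau)$ in $D[0,1]$, where $W'$ is a standard Brownian motion independent of $Z$.
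\end{lem}

\noi{\it Proof.} (i) Since $q>0$, we have $k\to\infty$. Split the block into $N$ consecutive sub-blocks whose lengths differ by at most one. The differences $R-U$ on these sub-blocks are martingale differences, bounded in $L^{p/2}$. By \eqref{vbe} they contribute $O(N^{2/p-1})$ to $R_{u,k}$ in $L^1$. By \eqref{LE}, \eqref{flat1} and \eqref{flat2}, the variable $U$ of each sub-block equals $v(q,Z_{u,k})+o(1)$ in $L^1$. Let $N\to\infty$.

\smallskip
(ii) By \eqref{flat1}, $\|\mathcal Z_t(s)-\mathcal Z_t(s')\|_p\le C|s-s'|^{1/2}$. Since $p>2$, the paths are tight. Let $(\Xi_i,\zeta_i)_{i\le m}$ denote a limit point, and put $s_1:=0$.

For $0<s<s_i$ choose $k$ with $\bar q_k\to s$. Then eventually $k>t_i-t_{i-1}$, and \eqref{flat2} shows that $\Xi_i(s)=\Xi_{i-1}(s)$. So $\Xi_i=\Xi_{i-1}$ on $[0,s_i]$.

Now let $t=t_i$ and $s_i<s<s'<B^2$, and choose $\ell<k$ with $\bar q_k\to s$ and $\bar q_\ell\to s'$. Eventually $t-k\in\T$. Put $x_j:=r_{t-j}^2-v(q_j,Z_{t,j})$. We claim that
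\begin{equation}\label{ces}
\max_{\ell\le j\le k}\ j^{-1}\|x_1+\dots+x_j\|_1\to0.
\end{equation}
It suffices to check this for $j\in[\ell,k]$ along subsequences on which $q_j$ tends to some $q>0$. By (i) and \eqref{flat2}, $R_{t-j,j}=v(q,Z_{t,j})+o(1)$ in $L^1$. By \eqref{flat1}, $v(q_{j'},Z_{t,j'})=v(q,Z_{t,j})+o(1)$ in $L^1$, uniformly for $j/N\le j'\le j$. The smaller $j'$ contribute $O(1/N)$. This proves \eqref{ces}.

The $b_j^2$ are nonincreasing, so summation by parts and \eqref{ces} give
$$
\Big\|\sum_{\ell<j\le k}b_j^2x_j\Big\|_1\le o(1)\Big(kb_k^2+\ell b_{\ell+1}^2+\sum_{\ell<j<k}j(b_j^2-b_{j+1}^2)\Big)\le o(1)(B^2+2\eps).
$$
Since $\sum b_j^2v(q_j,Z_{t,j})$ is a Riemann sum with mesh at most $\eps$, we conclude that
\begin{equation}\label{qv}
\sum_{\ell<j\le k}b_j^2r_{t-j}^2-\int_s^{s'}v(B^2-\tau,\mathcal Z_t(\tau))\d\tau\to0\qquad\text{in }L^1.
\end{equation}

Both $Z_{t,\ell}-Z_{t,k}$ and $(Z_{t,\ell}-Z_{t,k})^2-\sum_{\ell<j\le k}b_j^2r_{t-j}^2$ have zero conditional mean given $\F_{t-k-1}$. The path $\mathcal Z_t$ on $[0,\bar q_k]$ is measurable with respect to this $\sigma$-field. So are $\mathcal Z_{t_j}$ and $\zeta_{t_j}$ for $j<i$, because eventually $k<t_i-t_{i-1}$.

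Pass to the limit, using \eqref{qv} and uniform integrability, and extend to the endpoints by continuity. On $[s_i,B^2]$, the process $\Xi_i$ is then a continuous martingale with quadratic variation $\int v(B^2-\tau,\Xi_i(\tau))\d\tau$. This holds in its own filtration enlarged by $(\Xi_j,\zeta_j)_{j<i}$. By L\'evy's characterization, $\Xi_i$ follows \eqref{sde} on this interval, with a Brownian motion independent of $(\Xi_j,\zeta_j)_{j<i}$. Pathwise uniqueness determines its conditional law. Finally, $\zeta_{t_i}$ is independent of $\F_{t_i-1}$, so $\zeta_i$ is independent of $(\Xi_i,(\Xi_j,\zeta_j)_{j<i})$. Induction on $i$ identifies the limit.

\smallskip
(iii) The variable $V_k:=v(q,Z_{1,k})$ is $\F_0$-measurable and bounded below by a positive constant. Consider the martingale differences $\xi_t:=r_t/\sqrt{kV_k}$, $1\le t\le k$. By (i) and \eqref{flat1}, $\sum_{t\le k\tau}\xi_t^2\to\tau$ in $L^1$. Also $\E\max_t|\xi_t|^p\le Ck^{1-p/2}\to0$. The martingale invariance principle \cite{mcl} gives $\sum_{t\le k\tau}\xi_t\Rightarrow W'(\tau)$.

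The same conditions hold under the probability measure with density proportional to $g(V_k)$, for any continuous $g$ with values in $[1,2]$. Hence $W'$ is independent of the limit of $V_k$. \hfill$\Box$

\medskip

\noi{\it Proof of Theorem \ref{main}.} By Proposition \ref{exist}(ii), with $p$ close to $2$, we are in the setting of Section \ref{seccomp} with $\T=\Z$. We have $U_{u,1}=Q^2(Z_{u,0})$ and $\|Z_{u,0}-Z_{u,1}\|_p\to0$. By \eqref{gpm}, Lemma \ref{comp} applies with $k'=1$ and $q'=0$ to the regular solutions $S_qg_m^\pm$. Thus $q_k\to q>0$ implies
$$
\E\big(U_{u,k}-S_qg_m^+(Z_{u,k})\big)^+\to0,\qquad\E\big(U_{u,k}-S_qg_m^-(Z_{u,k})\big)^-\to0.
$$
By Lemma \ref{approx}, $S_qg_m^\pm\to v(q,\cdot)$ locally uniformly as $m\to\infty$, with a common quadratic bound. Since $Z_{u,k}$ is bounded in $L^p$, relation \eqref{LE} follows.

Now $a+X_t=\mathcal Z_t(B^2)$ and $Z_{1,k}=\mathcal Z_1(\bar q_k)$. So Lemma \ref{limit} and the continuous mapping theorem give all assertions, provided $Q$ is a.s. continuous at $\Xi(B^2)$. It remains to show that $\Xi(B^2)$ has no atoms.

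A centered r.v. $\xi$ takes each sign with probability at least $(\E\xi^2)^2/(4\E\xi^4)$. This follows from $\E\xi^\pm=\E|\xi|/2$ and H\"older's inequality. Apply it to $\xi=\Xi(B^2)-\Xi(s)$, conditionally on $\mathcal G_s:=\sigma(\Xi(\tau),\tau\le s)$. The conditional second moment is at least $c^2(B^2-s)$, and the fourth is at most $C(B^2-s)^2(1+\Xi(s)^4)$. Hence, for every $x$,
$$
\P(\Xi(B^2)=x\,|\,\mathcal G_s)\le1-\frac1{C(1+\Xi(s)^4)}.
$$
As $s\uparrow B^2$, the left side tends a.s. to $\1(\Xi(B^2)=x)$, while the right side has a limit less than one. So $\P(\Xi(B^2)=x)=0$. \hfill$\Box$

\medskip

\noi{\it Proof of Corollary \ref{covlev}.} By Proposition \ref{flow}(i) and the absence of atoms, the martingale $V$ has terminal value $Q^2(\Xi(B^2))$. By Proposition \ref{exist}(ii), $r_0$ is bounded in $L^p$ with $p>4$. So Theorem \ref{main}(i) gives
$$
\E r_0^2r_t^2\to\E\big[Q^2(\Xi_1(B^2))\,Q^2(\Xi_2(B^2))\big]=\E V(s)^2.
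$$
Similarly, Lemma \ref{limit}(ii) gives
$$
\sum_{j>t}b_jh_j=\E\big[Q^2(Z_{0,0})(Z_{0,t}-a)\big]\to\E\big[V(s)(\Xi(s)-a)\big].
$$

Let $f=Q^2$ be nonincreasing, and let $f(+\infty)<M<f(-\infty)$. Apply Lemma \ref{stab} to translates of $v$. It shows that $v(q,\cdot)$ is nonincreasing and tends to $f(+\infty)$ at $+\infty$. Likewise, the solution with initial value $\min(f,M)$ lies below $v$ and tends to $M$ at $-\infty$. So $v(q,\cdot)$ is not constant. The nondegenerate diffusion $\Xi(s)$ has full support, and the strict signs follow. \hfill$\Box$

\subsection{Proofs of Proposition \ref{flow}(ii) and Theorem \ref{crit}}

We treat both parts of Theorem \ref{crit} together, with $p\in(2,4]$.
\begin{itemize}
\item In case (i), put $n:=[{\rm e}^{1/(1-2d)}]$, $\T:=\Z$ and $\hat b_j:=\Lambda^{-1/2}b_j$.
\item In case (ii), put $\Lambda:=\beta^2\sum_{j\le n}j^{-1}$, $\T:=\{1,\dots,n\}$ and $\hat b_j:=\beta(j\Lambda)^{-1/2}\1(j\le n)$.
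\end{itemize}
In both cases $\Lambda\sim\beta^2\log n$, and the $\hat b_j$ satisfy \eqref{B} with $B=1$. There are also constants $C$ and $j_0$ such that
\begin{equation}\label{harm}
b_j^2\le C/j\quad(1\le j\le n),\qquad b_j^2\ge1/(Cj)\quad(j_0\le j\le n).
\end{equation}
Write $Y_t:=a+X_t$ and rescale:
$$
\hat r_t:=\Lambda^{-\gamma\alpha}r_t\1(t\in\T),\qquad\hat Y_t:=\Lambda^{-\alpha}Y_t,\qquad\hat a:=\Lambda^{-\alpha}a,\qquad\hat Q(x):=\Lambda^{-\gamma\alpha}Q(\Lambda^\alpha x).
$$
Since $\alpha-\gamma\alpha=1/2$, the rescaled variables satisfy \eqref{model} on $\T$, with coefficients $\Lambda^{-1/2}b_j$.

By (A2) and \eqref{power}, $\hat Q^2\to f$ locally uniformly on $\R\setminus\{0\}$, and $\hat Q^2(x)\le C(1+|x|^{2\gamma})$. We may therefore choose new constants $c_1,c_2$, with $c_2$ as small as we wish, such that $\hat Q^2\le\bar f$ and $f+1\le\bar f$. Then $\|\hat r_t\|_p\le C$. In case (i) this follows from Proposition \ref{exist}(ii), and in case (ii) by induction on $t$ as in \eqref{rec}.

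Let $\hat q_k$, $\hat Z_{t,k}$ and $\hat U_{u,k}$ be the quantities of Section \ref{seccomp} formed from $\hat r_t$, $\hat b_j$ and $\hat a$. In case (ii), $\sum_{j\le n}(\Lambda^{-1/2}b_j-\hat b_j)^2\to0$. So in both cases
\begin{equation}\label{YZ}
\sup_{t\in\T}\|\hat Y_t-\hat Z_{t,1}\|_p\to0.
\end{equation}
All of this remains true if the intercept is $a=x\Lambda^\alpha$ with $x$ fixed. We allow this until the end of the proof of Proposition \ref{flow}(ii).

For $\gamma>0$ the lower bound on $Q$ disappears under the rescaling. The next lemma recovers it for averages over long blocks.

\begin{lem}\label{trap}
There is $\lambda_*>0$, not depending on the intercept, such that for each $\delta\in(0,1]$ and $k=[n^\delta]$,
$$
\sup_u\P\big(\hat U_{u,k}<\lambda_*\delta^{2\gamma\alpha}\big)\to0.
$$
\end{lem}

\noi{\it Proof.} This is trivial for $\gamma=0$, so let $\gamma>0$. We work in the original units. Put $A_k:=(\log k)^\alpha$, so that $A_k^2=A_k^{2\gamma}\log k$, and put $\theta:=\max(1,2\gamma)<2$. Below, $c'$ and $c_0$ are positive constants that do not depend on the intercept or on $\delta$, and $k\le n$ is large.

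\smallskip
{\it Step 1: fluctuations of $Y_t$ bound $U$ from below.} Let $I=\{u,\dots,u+k-1\}\subset\T$, and let $\E_u$, $\P_u$ denote conditioning on $\F_{u-1}$. For $t\in I$ put $y_t:=Y_t/A_k$ and $x_t:=\E_uy_t$.

If $|x|\ge1$, then $|y|^{2\gamma}+(y-x)^2\ge1/4$ for all $y$. If $|x|<1$, then $|y|^{2\gamma}+(y-x)^2\ge|y|^\theta/4$, as one sees by treating $|y|\le2$ and $|y|>2$ separately. Also $\E_u|y_t-x_t|\le2\E_u|y_t|$. So by Jensen's inequality,
$$
\E_u\big[|y_t|^{2\gamma}+(y_t-x_t)^2\big]\ge\tfrac1{16}\min\big\{1,(\E_u|y_t-x_t|)^\theta\big\}.
$$
Average this over $t\in I$. On the left, use $|y_t|^{2\gamma}\le CA_k^{-2\gamma}\sigma_t^2$ and, by \eqref{harm},
$$
\frac1k\sum_{t\in I}\E_u(y_t-x_t)^2\le A_k^{-2}q_kU_{u,k}\le CA_k^{-2\gamma}U_{u,k}.
$$
This gives
\begin{equation}\label{low}
A_k^{-2\gamma}U_{u,k}\ge\frac{c'}k\sum_{t\in I}\min\big\{1,(\E_u|y_t-x_t|)^\theta\big\}.
\end{equation}

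{\it Step 2: from scale $\ell:=[\sqrt k]$ to scale $k$.} Suppose that $0<\lambda\le1$ and
$$
\sup_{u'}\P(U_{u',\ell}<\lambda A_\ell^{2\gamma})\le\pi.
$$
We show that, with $\eta:=(1-2/p)/4$ and a constant $c_0\in(0,1)$,
\begin{equation}\label{iter}
\sup_u\P\big(U_{u,k}<c_0\lambda^{\theta/2}A_k^{2\gamma}\big)\le4\pi',\qquad\pi':=2\pi+Ck^{-\eta}A_n^{2\gamma}/\lambda.
\end{equation}

Fix $t\in I$ with $t\ge u+k/2$. Let $i$ run over the integers in $[k^{1/4},k^{1/3}]$, and write $R_i:=R_{t-i\ell,\ell}$ and $U_i:=U_{t-i\ell,\ell}$. The corresponding blocks are disjoint and lie in $I$. Put $H:=\sum_i1/i$, so that $H\sim\frac1{12}\log k$. By \eqref{harm},
$$
G_t:=\sum_{s=u}^{t-1}b_{t-s}^2r_s^2\ \ge\ c'\sum_iR_i/i.
$$
By Markov's inequality, $\sum_ii^{-1}\1(U_i<\lambda A_\ell^{2\gamma})\le H/2$ with probability at least $1-2\pi$. On this event, $\sum_iU_i/i\ge\lambda A_\ell^{2\gamma}H/2$.

The $R_i-U_i$, taken in order of decreasing $i$, are martingale differences, and $\|r_s\|_p\le CA_n^\gamma$. So \eqref{vbe} gives
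$$
\Big\|\sum_i(R_i-U_i)/i\Big\|_{p/2}\le Ck^{-\eta}A_n^{2\gamma}.
$$
Since $A_\ell^{2\gamma}H\ge c'A_k^2$, another use of Markov's inequality yields
$$
\P(G_t<c'\lambda A_k^2)\le\pi'.
$$

Call $t$ {\it good} if $\P_u(G_t\ge c'\lambda A_k^2)\ge1/2$. Each $t$ in the second half of $I$ fails to be good with probability at most $2\pi'$. Hence, with probability at least $1-4\pi'$, at least half of these $t$ are good. Now $G_t$ is the sum of the squared martingale increments of $Y_t-\E_uY_t$. So for good $t$, inequality \eqref{weak} gives $\E_u|y_t-x_t|\ge\sqrt{c'\lambda}/6$. Inserting this in \eqref{low} proves \eqref{iter}.

\smallskip
{\it Step 3: iteration.} Put $N:=[\frac12\log_2\log n]$, $k_N:=[n^\delta]$ and $k_{i-1}:=[\sqrt{k_i}]$. Then $\log k_0\ge\frac\delta2\sqrt{\log n}$ for large $n$. Since $U\ge c^2$ always, we can start at scale $k_0$ with $\lambda_0:=c^2A_n^{-2\gamma}$ and $\pi_0:=0$.

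Apply \eqref{iter} $N$ times, with $\lambda_i:=c_0\lambda_{i-1}^{\theta/2}$. The fixed point of this recursion is $\lambda_\infty:=c_0^{2/(2-\theta)}<1$. For large $n$ we have $\lambda_0\le\lambda_i\le\lambda_\infty$, and
$$
\log(\lambda_\infty/\lambda_N)=(\theta/2)^N\log(\lambda_\infty/\lambda_0)\to0.
$$
Indeed, $(\theta/2)^N$ is of the order of a negative power of $\log n$, while the last logarithm is $O(\log\log n)$. The final exceptional probability is at most
$$
C\,8^Nk_0^{-\eta}A_n^{4\gamma}\le(\log n)^C\exp\big(-\tfrac12\eta\delta\sqrt{\log n}\big)\to0.
$$
Finally, $A_{k_N}^{2\gamma}\Lambda^{-2\gamma\alpha}\to(\delta/\beta^2)^{2\gamma\alpha}$. The lemma follows with $\lambda_*:=\frac12\lambda_\infty\beta^{-4\gamma\alpha}$. \hfill$\Box$

\medskip

We next bound $\hat U$ from above. Let $\chi_m$ be smooth functions with values in $[0,1]$ and compact support in $\R\setminus\{0\}$, such that $\chi_m(x)\to1$ for $x\ne0$. Put
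$$
g_m:=\chi_m\cdot(f+1/m)+(1-\chi_m)\bar f.
$$
These functions are admissible. Since $f\le g_m\le\bar f$, we have $\log g_m\to\log f$ in $L^1(\rho\d x)$. For each $m$, eventually $\hat Q^2\le g_m$ on $\R$. So by \eqref{YZ} and Lemma \ref{comp},
\begin{equation}\label{up}
\sup_u\E\big(\hat U_{u,k}-S_qg_m(\hat Z_{u,k})\big)^+\to0\qquad\text{whenever }\hat q_k\to q\in(0,1].
\end{equation}

\noi{\it Proof of Proposition \ref{flow}(ii).} Take any model of case (ii) with the given $\gamma$ and $\kappa_\pm$, and with intercept $x\Lambda^\alpha$. Let $u=1$ and $k=[n^q]$, so that $\hat q_k\to q$ and $\hat Z_{1,k}=x$. Lemma \ref{trap} and \eqref{up} give
$$
S_qg_m(x)\ge\lambda_*q^{2\gamma\alpha}\qquad\text{for all }m,\ x\text{ and }q\in(0,1].
$$
By Lemma \ref{approx}(ii), there is a smooth solution $v$ on $(0,1]$ with initial value $f$. It is unique by Lemma \ref{stab}.

For $0<\mu\le1$, the function $\mu^{-2\gamma\alpha}v(\mu q,\mu^\alpha x)$ is also such a solution. Uniqueness gives \eqref{self} with $F:=v(1,\cdot)$, and \eqref{pde} becomes the differential equation in \eqref{ode}.

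With $y=xq^{-\alpha}$ we have $qv(q,x)=x^2F(y)/y^2$, and this is nondecreasing in $q$. So $F(y)/y^2$, and with it $v(q,x)/x^2$, is monotone on each half-line. The convergence $v(q,\cdot)\to f$ in measure on compact sets is therefore pointwise off the origin. Taking $x=\pm1$ gives the asymptotics in \eqref{ode}.

Conversely, let $F$ be any positive solution of \eqref{ode}. Then \eqref{self} solves \eqref{pde} and lies between two positive multiples of $(q^\alpha+|x|)^{2\gamma}$. By dominated convergence it has initial value $f$ in the sense of Definition \ref{defsol}. Hence $F$ is unique. \hfill$\Box$

\medskip

\noi{\it Proof of Theorem \ref{crit}.} Now $a$ is fixed, so $\hat a\to0$. Let $\hat q_k\to q\in(0,1]$. By \eqref{up} and Lemma \ref{approx}(iii),
$$
\sup_u\E\big(\hat U_{u,k}-v(q,\hat Z_{u,k})\big)^+\to0.
$$
For the opposite bound we start the comparison at an intermediate scale. Fix $\delta\in(0,q)$ and let $\ell:=[n^\delta]$. Then $\hat q_\ell\to\delta'\in(0,\delta]$, where $\delta'=1-{\rm e}^{-\delta}$ in case (i) and $\delta'=\delta$ in case (ii).

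Set $f(0):=0$ and define the continuous function
$$
I_\delta(x):=\inf_y\big\{f(y)+\delta^{-1/2}(y-x)^2\big\}.
$$
Let $\hat I_\delta$ be the same infimum with $\hat Q^2$ in place of $f$. We have $\liminf\hat Q^2(y')\ge f(y)$ whenever $y'\to y$. Hence $(I_\delta-\hat I_\delta)^+\to0$ locally uniformly. For $u\le t<u+\ell$,
$$
\hat Q^2(\hat Y_t)+\delta^{-1/2}(\hat Y_t-\hat Z_{u,\ell})^2\ge\hat I_\delta(\hat Z_{u,\ell}).
$$
Average over $t$ and condition on $\F_{u-1}$. The first term gives $\hat U_{u,\ell}$. By \eqref{YZ} and Lemma \ref{step}, with $(1,\ell)$ in place of $(\ell,k)$, the second gives $\delta^{-1/2}\delta'\hat U_{u,\ell}+o(1)$ in $L^1$. Together with Lemma \ref{trap}, this shows that
$$
\sup_u\E\big(\hat U_{u,\ell}-f_\delta(\hat Z_{u,\ell})\big)^-\to0,\qquad f_\delta:=\max\Big\{\frac{I_\delta}{1+\sqrt\delta},\ \min(\delta,\lambda_*\delta^{2\gamma\alpha})\Big\}.
$$

The function $f_\delta$ is continuous and bounded away from zero. So there is an admissible $\tilde g_\delta\le f_\delta$, constant outside a compact set, with $\int\log(f_\delta/\tilde g_\delta)\rho\d x\le\delta$. Lemma \ref{comp}, with $k'=\ell$, gives
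\begin{equation}\label{down}
\sup_u\E\big(\hat U_{u,k}-S_{q-\delta'}\tilde g_\delta(\hat Z_{u,k})\big)^-\to0.
\end{equation}
As $\delta\to0$, we have $f_\delta\to f$ off the origin. Also, uniformly in $\delta$,
$$
C^{-1}\min(|x|^{2\gamma},x^2)\le f_\delta(x)\le\bar f(x).
$$
Hence $\log\tilde g_\delta\to\log f$ in $L^1(\rho\d x)$. By Lemma \ref{approx}(iii), $S_{q-\delta'}\tilde g_\delta\to v(q,\cdot)$ locally uniformly. With \eqref{down}, this completes the proof of \eqref{LE} for the rescaled variables.

The assertions now follow from Lemma \ref{limit} and \eqref{YZ}. In case (i), the convergence of $\hat r_{t_i}=\zeta_{t_i}\hat Q(\hat Y_{t_i})$ also uses the convergence of $\hat Q$ to $\sqrt f$. For $\gamma>0$ this is locally uniform on $\R$. For $\gamma=0$ it is locally uniform off the origin. In that case $v\ge\min\kappa_\pm^2$, so $\Xi(1)$ has no atoms, as in the proof of Theorem \ref{main}.

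In case (ii), $\hat q_k=\log k/\log n+o(1)$ uniformly in $1\le k\le n$. This translates the conditions on the $t_i$ into those of Lemma \ref{limit}(ii). For the two statements on sums take $u=1$ and $k=n$. Then $\hat Z_{1,n}=\hat a\to0$, $v(1,0)=F(0)$ and $2\gamma\alpha=\gamma/(1-\gamma)$. \hfill$\Box$

\end{document}
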